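# Two-Sided Total Variation Bounds for the Linearized Error in Covariance Matrices with Smooth Noise

Claude

*Autonomous unpublished manuscript*

This note determines, up to constant factors, the total variation distance between the error in a covariance matrix and the linearization of this error, for data matrices of every size and spectrum. The noise entries are independent scaled copies of a symmetric, not necessarily Gaussian, variable with a smooth density and at most exponential tails, and their variances may vary by a bounded factor within each column.

## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ be a data matrix and put $\mathrm{Co}(A)=(1/m)A^\top A$. If the data are corrupted by a random matrix $X$, then the covariance matrix changes by

$$\Delta:=\mathrm{Co}(A+X)-\mathrm{Co}(A)=\frac1m\left(A^\top X+X^\top A+X^\top X\right).$$

We want to know when the quadratic term may be deleted, or replaced by a fixed symmetric matrix $M$, without changing the law of the error. We therefore put

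$$\Delta_M:=\frac1m\left(A^\top X+X^\top A+M\right)$$

and ask for the total variation distance $d(\Delta,\Delta_M)$ between the two laws.

We assume that $X=Z\circ S=(z_{ij}\sigma_{ij})$, where the $z_{ij}$ are i.i.d. with variance $1$ and an even density $e^{-V}$ such that

$$V\in C^2(\mathbf R),\qquad \sup|V''|<\infty,\qquad \liminf_{x\to+\infty}V'(x)>0.\tag{1}$$

Examples are the normal law, the logistic law, and the sum of a bounded symmetric variable and a small independent normal one. We also assume that there are $K\ge1$ and $\sigma_1,\dots,\sigma_n>0$ with

$$K^{-1}\sigma_j\le\sigma_{ij}\le K\sigma_j\quad\text{for all }i,j,\tag{2}$$

and we put $D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. The case $K=1$ is the model $X=ZD$.

The question comes from the note [4] by Böttcher and Wenzel. In their work on network anomaly detection, Huang et al. [10] had discarded the term $X^\top X$, and [4] shows that this term can dominate the expected spectral norm of $\Delta$. This leaves open when it may be discarded. Total variation is a natural measure here, because it is the largest mistake the linear model makes in the alarm probability of a detector that is fed with $\mathrm{Co}(A+X)$.

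Suppose $A$ has rank $n$; otherwise the distance is $1$. Let $\omega_1\ge\dots\ge\omega_n>0$ be the eigenvalues of $D^{-1}A^\top AD^{-1}$ and let $A^+$ be the Moore–Penrose inverse. We show that deleting the quadratic term costs

$$d(\Delta,\Delta_0)\asymp\min\left(1,\ m\,\|DA^+\|_{\mathsf F}\right),\tag{3}$$

while replacing it by its expected value costs

$$d(\Delta,\Delta_{E(X^\top X)})\asymp\min(1,\sqrt\Theta),\qquad \Theta:=\sum_{i,j=1}^n\left(\frac{n}{\omega_i+\omega_j}+\frac{m^2}{(\omega_i+\omega_j)^2}\right).\tag{4}$$

Here $\asymp$ means two-sided bounds with constants that depend only on $V$ and $K$. In both cases the distance tends to $1$ if the second argument of the minimum goes to infinity. Theorem 5.1 treats every $M$.

For instance, let $D=I$ and let the singular values of $A$ lie in $[s,2s]$. Then the two distances have the orders

$$\min\left(1,\frac{m\sqrt n}{s}\right)\quad\text{and}\quad\min\left(1,\frac{n^{3/2}}{s}+\frac{mn}{s^2}\right).$$

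If $m=n$ and $X=Z$, then $\|X^\top X\|$ has order $n$ (see [15]) and the linear term has norm of order at least $s\sqrt n$. Thus for $\sqrt n\ll s\ll n^{3/2}$ the quadratic term is negligible in norm, and yet it is detectable with probability tending to $1$, even after its mean has been subtracted.

The closest earlier work concerns Gaussian approximation. For $A=0$ and standard normal entries, Bubeck, Ding, Eldan, and Rácz [5] and Jiang and Li [11] located the transition from the Wishart law to a Gaussian law at $m\approx n^3$. Rácz and Richey [14] computed the limiting distance, and Bubeck and Ganguly [6] treated log-concave entries up to logarithmic factors. For Gaussian noise and large $A$ there is Anderson's expansion in fixed dimension [1]. Such results do not give (3) and (4), because in general neither law is close to a Gaussian one: for $A=sI$, the first entry of $m\Delta_0$ is $2sx_{11}$. There are also general total variation bounds for polynomials in independent variables [2], [3], [13]. They involve fractional powers and are formulated for a fixed dimension of the range, which here is $n(n+1)/2$.

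Our upper bound combines Stein kernels (see [8]) with two integrations by parts of the kind used in Malliavin calculus. The lower bound rests on third moments along triangles, an idea we take from [5]. Neither step uses rotation invariance or a formula for the density of $\Delta$.

## 2 Polynomials in Independent Random Variables

In Sections 2 to 4 we suppose that $D=I$. The letters $c,C$ denote positive constants that depend only on $V$ and $K$ and may change from line to line. In this section they may also depend on the parameters $k$ and $\mathcal F$ introduced below.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor and $\|\cdot\|$ for the spectral norm. Positions $(p,j)$ in $X$ are denoted by $\mu,\nu$, and $\partial_\mu=\partial/\partial x_\mu$. For a function $P$ of $X$ with values in a Euclidean space, put

$$\|P\|_r=(E|P|^r)^{1/r},\qquad\|P\|_{k,r}=\sum_{j=0}^k\|\nabla^jP\|_r.$$

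By (1), all moments of $z_{11}$ are finite.

Let $\mathcal F$ be a finite-dimensional space of continuous functions of polynomial growth that contains the constants. An *$\mathcal F$-polynomial of order $k$* is a linear combination, with coefficients in a Euclidean space, of products $\prod_{\mu\in I}g_\mu(z_\mu)$ with $g_\mu\in\mathcal F$ and $\#I\le k$. Ordinary polynomials in $X$ are a special case. The following facts are standard; see [12] for (a).

**Lemma 2.1** *Let $P$ be an $\mathcal F$-polynomial of order $k$.*

(a) $\|P\|_4\le C\|P\|_2$.

(b) *If the functions in $\mathcal F$ have two continuous derivatives of polynomial growth, then $\|P\|_{2,4}\le C\|P\|_2$.*

(c) *If $P$ is an ordinary polynomial of degree at most $k$, then $\|P-EP\|_2\le C\|\nabla P\|_2$.*

*Proof.* Choose a basis $f_0=1,f_1,\dots,f_r$ of $\mathcal F$ that is orthonormal for $e^{-V}dx$. Expand $P=\sum_\pi c_\pi\prod_\mu f_{\pi(\mu)}(z_\mu)$, where each $\pi$ has at most $k$ nonzero values.

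If $f\in\mathcal F$ has mean zero, then $Ef^4\le C(Ef^2)^2$. Hence, for a small fixed $\varepsilon$ and all real $t$,

$$E(t+\varepsilon f)^4\le t^4+8\varepsilon^2t^2Ef^2+3\varepsilon^4Ef^4\le(t^2+Ef^2)^2.$$

Applying this to one variable at a time and using Minkowski's inequality, we get $\|P\|_4\le\varepsilon^{-k}\|P\|_2$ for scalar $P$. The vector case follows from $\|\sum_iP_i^2\|_2\le\sum_i\|P_i\|_4^2$. This proves (a).

Orthogonality in the remaining variables shows that $E|\partial_\mu P|^2$ is at most $C\sum|c_\pi|^2$, the sum being over the $\pi$ with $\pi(\mu)\neq0$. The same holds for $\partial_\mu\partial_\nu P$ with $\pi(\mu)\pi(\nu)\ne0$. Summation gives $\|P\|_{2,2}\le C\|P\|_2$. Now (b) follows from (a), applied after enlarging $\mathcal F$ by the derivatives.

Finally, (c) holds in one variable by finite dimensionality and tensorizes by the Efron–Stein inequality. □

Put $V_\mu(x)=V(x/\sigma_\mu)$ and $\delta_\mu f=V_\mu'(x_\mu)f-\partial_\mu f$. For a vector field $u=(u_\mu)$ let $\delta u=\sum_\mu\delta_\mu u_\mu$. Integration by parts and differentiation give

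$$E\langle u,\nabla f\rangle=E(f\,\delta u),\qquad\partial_\nu\delta u=V_\nu''u_\nu+\delta(\partial_\nu u),$$

and therefore $E(\delta u)^2=E\sum_\nu V''_\nu u_\nu^2+E\sum_{\mu,\nu}\partial_\mu u_\nu\,\partial_\nu u_\mu$. Since $V''$ is bounded,

$$\|\delta u\|_{k,2}\le C\|u\|_{k+1,2}\qquad(k=0,1).\tag{5}$$

By approximation, (5) holds for all $C^{k+1}$ fields whose derivatives up to that order grow at most polynomially.

The next lemma is a crude inequality of Carbery–Wright type (compare [7] and [2]). We include a proof.

**Lemma 2.2** *If $P\not\equiv0$ is a vector-valued polynomial of degree at most $k$, then $\mathbb P(|P|\le t\|P\|_2)\le Ct^c$ for all $t>0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We may assume that $\|P\|_2=1$ and that $t$ is small.

Let first $P$ be scalar. If $\|\nabla P\|_2\le t^{1/8}$, then Lemma 2.1(c) and Chebyshev's inequality give the claim. Otherwise put

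$$r=t^{1/4},\qquad u=\frac{\nabla P}{|\nabla P|^2+r^2},\qquad\phi(x)=2t\arctan(x/t).$$

We have $|u|\le1/r$ and $|\nabla u|\le3|\nabla^2P|/r^2$. Thus $\|\delta u\|_2\le C/r^2$ by (5) and Lemma 2.1(b), and

$$\tfrac12\,\mathbb P(|P|\le t,\ |\nabla P|\ge r)\le E\langle u,\nabla\phi(P)\rangle=E(\phi(P)\,\delta u)\le Ct^{1/2}.$$

The induction hypothesis gives $\mathbb P(|\nabla P|<r)\le Ct^{c/8}$, which settles the scalar case.

For vector-valued $P$, let $g$ be an independent standard normal vector. By the Paley–Zygmund inequality, the event $\mathcal A=\{E_X\langle P,g\rangle^2\ge1/4\}$ has probability at least $3/16$. For fixed $X$, we have $|\langle P,g\rangle|\le4|P|$ with probability at least $15/16$. Hence

$$\tfrac18\,\mathbb P(|P|\le t)\le\mathbb P(\mathcal A,\ |\langle P,g\rangle|\le4t)\le C(8t)^c.\qquad\square$$

## 3 Linear Term Plus Quadratic Term

Suppose $A$ has rank $n$, so that $m\ge n$. Let $\Omega=A^\top A$ and let $v_1,\dots,v_n$ be orthonormal eigenvectors for $\omega_1,\dots,\omega_n$. Denote the rows of $A$ and $X$, written as columns, by $\mathbf a_p$ and $\mathbf x_p$. Put

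$$\alpha=\sum_{i,j}\frac1{\omega_i+\omega_j},\qquad\beta=\sum_{i,j}\frac1{(\omega_i+\omega_j)^2},$$

so that $\Theta=n\alpha+m^2\beta$.

On the space $\mathcal H$ of symmetric $n\times n$ matrices, with the trace inner product, define the operator $N$ by

$$v_i^\top N(H)v_j=\frac{v_i^\top Hv_j}{\sqrt{2(\omega_i+\omega_j)}}.$$

The map $JX=N(A^\top X+X^\top A)$ has the adjoint $J^*H=2A\,N(H)$, and $JJ^*=I$. We study the normalized linear and quadratic terms

$$\ell=JX,\qquad w=N\big(X^\top X-E(X^\top X)\big).$$

For every $Y\in\mathbf R^{n\times n}$,

$$|N(Y+Y^\top)|^2\le2\sum_{i,j}\frac{(v_i^\top Yv_j)^2}{\omega_i+\omega_j}\le2\,|\Omega^{-1/2}Y|^2.\tag{6}$$

For every $H=(h_{jk})\in\mathcal H$,

$$\operatorname{Var}(\mathbf x_p^\top H\mathbf x_p)=4\sum_{j<k}\sigma_{pj}^2\sigma_{pk}^2h_{jk}^2+\operatorname{Var}(z_{11}^2)\sum_j\sigma_{pj}^4h_{jj}^2\asymp|H|^2.\tag{7}$$

Thus the covariance operator $\Gamma=E(w\otimes w)$ lies between $cmN^2$ and $CmN^2$, whence

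$$|\Gamma|^2\asymp m^2\beta.\tag{8}$$

Note also that

$$\Theta\le1\quad\text{implies}\quad\omega_n\ge m/2\ \text{ and }\ \operatorname{tr}\Omega^{-1}\le2n/m\le2.\tag{9}$$

**Lemma 3.1** *Let $\Theta\le1$. There is a family $U=(U_\mu)$ of $\mathcal H$-valued $C^2$ functions of $X$ such that $w=\sum_\mu\delta_\mu U_\mu$ and such that, with $\mathcal E_s=\sum_\mu U_\mu\otimes\partial_\mu(\ell+sw)$,*

$$\|U\|_{2,4}^2\le Cm\alpha,\qquad\|\mathcal E_s\|_{2,4}^2\le C\Theta\qquad(0\le s\le1).$$

*Proof.* Consider the Stein kernels

$$\tau_1(x)=e^{V(x)}\int_x^\infty te^{-V(t)}dt,\qquad\tau_2(x)=e^{V(x)}\int_x^\infty(t^2-1)e^{-V(t)}dt.$$

The first is even and the second is odd. They satisfy $V'\tau_1-\tau_1'=x$ and $V'\tau_2-\tau_2'=x^2-1$. By (1), both grow at most polynomially, and by these equations so do their first two derivatives. Put

$$y_{pj}=\sigma_{pj}^2\tau_1(z_{pj})\sum_{k\ne j}x_{pk}e_k+\sigma_{pj}^3\tau_2(z_{pj})e_j,\qquad U_{pj}=\tfrac12N\big(e_jy_{pj}^\top+y_{pj}e_j^\top\big).$$

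Then $\delta_{pj}y_{pj}=x_{pj}\mathbf x_p-\sigma_{pj}^2e_j$, which gives $w=\sum_\mu\delta_\mu U_\mu$.

Both $U$ and $\mathcal E_s$ are $\mathcal F$-polynomials of order $3$, where $\mathcal F$ is spanned by $1,x,x^2,\tau_1,x\tau_1,\tau_2,x\tau_2$. By Lemma 2.1(b) it suffices to estimate their $L^2$ norms.

The matrix $E(y_{pj}y_{pj}^\top)$ is diagonal with entries at most $C$. The first inequality in (6) therefore yields

$$\sum_jE|U_{pj}|^2\le C\alpha\quad\text{for every }p,\tag{10}$$

and hence $\|U\|_2^2\le Cm\alpha$.

With $t_p=\mathbf a_p+s\mathbf x_p$, the tensor $\mathcal E_s$ is the sum over $p$ of the independent tensors

$$\mathcal E_{s,p}=\sum_jU_{pj}\otimes N(t_pe_j^\top+e_jt_p^\top).$$

By (6), the operator $u\mapsto N(t_pu^\top+ut_p^\top)$ has norm at most $\sqrt2\,|\Omega^{-1/2}t_p|$. Thus

$$|\mathcal E_{s,p}|^2\le2\,|\Omega^{-1/2}t_p|^2\sum_j|U_{pj}|^2.$$

The Cauchy–Schwarz inequality, Lemma 2.1(a), (10), and (9) give

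$$\sum_pE|\mathcal E_{s,p}|^2\le C\alpha\sum_pE|\Omega^{-1/2}t_p|^2\le C\alpha\,(n+m\operatorname{tr}\Omega^{-1})\le Cn\alpha.$$

Integration by parts shows that $E\mathcal E_s=E(w\otimes(\ell+sw))=s\Gamma$, because $\ell$ is odd and $w$ is even in $X$. By independence and (8),

$$E|\mathcal E_s|^2\le|\Gamma|^2+Cn\alpha\le C\Theta.\qquad\square$$

If random vectors $F,G$ have densities $f,g$ with respect to a common measure, define their Le Cam distance by

$$\chi(F,G)^2=\int\frac{(f-g)^2}{f+g}.$$

Then $d(F,G)\le\chi(F,G)\le\sqrt2$.

**Proposition 3.2** *Let $b\in\mathcal H$ and $\Psi=\Theta+|b|^2$. Then $\chi(\ell+w+b,\ell)\le C\sqrt\Psi$.*

*Proof.* We may assume that $\Psi\le1$. Put $F_s=\ell+s(w+b)$ for $0\le s\le1$.

We begin by constructing a cutoff. Let $W=\Omega^{-1/2}X^\top X\Omega^{-1/2}$ and $R=|W|^2$. From $0\le E(X^\top X)\le CmI$, (7), and $n\le m$ we obtain

$$ER\le Cm^2\operatorname{tr}\Omega^{-2}+Cm(\operatorname{tr}\Omega^{-1})^2\le Cm^2\beta\le C\Theta.$$

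Fix a smooth function $\varphi$ with values in $[0,1]$ that equals $1$ on $[0,1/128]$ and $0$ on $[1/100,\infty)$. Put $\rho=\varphi(R)$. Then $\rho$ has compact support in $\{R<1/64\}$ and

$$\mathbb P(\rho\ne1)\le C\Theta.\tag{11}$$

We have $\nabla R=4X\Omega^{-1/2}W\Omega^{-1/2}$ and $\|X\Omega^{-1/2}\|^2\le R^{1/2}$. Hence $|\nabla R|\le4R^{3/4}\omega_n^{-1/2}$. Lemma 2.1 and (9) give $\|\nabla R\|_{1,4}\le Cm^{-1/2}$. Since $|\nabla R|\le C$ on the support of $\rho$, it follows that

$$\|\nabla\rho\|_{1,4}\le Cm^{-1/2}.\tag{12}$$

Next we find a right inverse of the derivative $F_s'$ of $F_s$. We have $F_s'J^*=I+sB$, where

$$BH=N\big(X^\top J^*H+(J^*H)^\top X\big).$$

The operator $B$ is linear in $X$, and $J^*$ is an isometry. By (6) and (9), on $\{R<1/64\}$,

$$\|B\|^2\le2R^{1/2}\le\tfrac14,\qquad\sum_\mu|(\partial_\mu B)H|^2\le2\operatorname{tr}\Omega^{-1}\,|H|^2\le4|H|^2.$$

On this set, put $G=(I+sB)^{-1}$ and $\Lambda=J^*G$, so that $F_s'\Lambda=I$. We have $\|G\|\le2$ and

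$$\partial_\mu G=-sG(\partial_\mu B)G,\qquad\partial_\mu\partial_\nu G=s^2G(\partial_\mu B)G(\partial_\nu B)G+s^2G(\partial_\nu B)G(\partial_\mu B)G.$$

Consequently,

$$\sum_\mu|(\partial_\mu G)H|^2+\sum_{\mu,\nu}|(\partial_\mu\partial_\nu G)H|^2\le C|H|^2.$$

Now let $k\in\{0,1\}$, let $y$ be an $\mathcal H$-valued $C^{k+1}$ function that vanishes outside the support of $\rho$, and let $g$ be a smooth function on $\mathcal H$. The chain rule, Leibniz's rule, and (5) give

$$E\langle y,(\nabla g)(F_s)\rangle=E\big(g(F_s)\,\delta(\Lambda y)\big),\qquad\|\delta(\Lambda y)\|_{k,2}\le C\|y\|_{k+1,2}.\tag{13}$$

Let $h\in C_c^\infty(\mathcal H)$. Using $w=\sum_\mu\delta_\mu U_\mu$, we get

$$\frac d{ds}E(\rho\,h(F_s))=E\big(\rho\,\langle w+b,(\nabla h)(F_s)\rangle\big)=E\langle y,(\nabla h)(F_s)\rangle+E\langle\rho\,\mathcal E_s,(\nabla^2h)(F_s)\rangle,$$

where $y=\rho b+\sum_\mu U_\mu\partial_\mu\rho$. Lemma 3.1, (12), and Hölder's inequality show that

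$$\|y\|_{1,2}\le C(|b|+\sqrt\alpha)\le C\sqrt\Psi,\qquad\|\rho\,\mathcal E_s\|_{2,2}\le C\sqrt\Psi.$$

Write $\rho\,\mathcal E_s=\sum_ey_e\otimes e$, where $e$ runs through an orthonormal basis of $\mathcal H$. Applying (13) to $g=\partial_eh$ turns the Hessian term into $E\langle\tilde y,(\nabla h)(F_s)\rangle$, where

$$\tilde y=\sum_e\delta(\Lambda y_e)\,e,\qquad\|\tilde y\|_{1,2}\le C\sqrt\Psi.$$

A second application of (13), with $\zeta_s=\delta(\Lambda(y+\tilde y))$, yields

$$E(\rho\,h(F_t))-E(\rho\,h(F_0))=\int_0^tE(\zeta_s\,h(F_s))\,ds,\qquad\|\zeta_s\|_2\le C\sqrt\Psi.$$

This is an identity between finite signed measures, so it holds for all bounded Borel functions $h$. By (11) and the Cauchy–Schwarz inequality,

$$|Eh(F_t)-Eh(F_0)|\le C\sqrt\Psi\,\sup_{0\le s\le1}\|h(F_s)\|_2\qquad(0\le t\le1).\tag{14}$$

Finally, let $f_0,f_1$ be densities of $F_0,F_1$ with respect to a common measure. Take $h=(f_1-f_0)/(f_1+f_0)$, with $0/0=0$, and put $\gamma=\sup_s\|h(F_s)\|_2$. Then

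$$Eh(F_0)^2\le\chi(F_1,F_0)^2=Eh(F_1)-Eh(F_0)\le C\sqrt\Psi\,\gamma.$$

Since $|h|\le1$, inequality (14) for $h^2$ gives $\gamma^2\le Eh(F_0)^2+C\sqrt\Psi\,\gamma\le C\sqrt\Psi\,\gamma$. Thus $\gamma\le C\sqrt\Psi$ and $\chi(F_1,F_0)^2\le C\Psi$. □

## 4 The First Three Moments

We keep the notation of Section 3, but no longer assume that $\Theta$ is small.

**Lemma 4.1** *The tensor $\kappa=E(\ell\otimes\ell\otimes w+\ell\otimes w\otimes\ell+w\otimes\ell\otimes\ell)$ satisfies $|\kappa|^2\ge cn\alpha$.*

*Proof.* Let $L_{ij}$ and $Q_{ij}$ be the entries of $A^\top X+X^\top A$ and of $X^\top X-E(X^\top X)$ in the basis $(v_i)$. Put

$$t_{ijk}=E(L_{ij}L_{ik}Q_{jk}+L_{ij}L_{jk}Q_{ik}+L_{ik}L_{jk}Q_{ij}).$$

In the orthonormal basis of $\mathcal H$ formed by the normalized matrices $v_iv_j^\top+v_jv_i^\top$, the entry of $\kappa$ at the place $(ij,jk,ik)$ has square at least

$$\frac{t_{ijk}^2}{8(\omega_i+\omega_j)(\omega_j+\omega_k)(\omega_i+\omega_k)}.\tag{15}$$

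Let $\hat a_{pi}=\langle\mathbf a_p,v_i\rangle$ and $\xi_{pi}=\langle\mathbf x_p,v_i\rangle$, so that $\sum_p\hat a_{pi}^2=\omega_i$. Put

$$\Pi_p=\hat a_{pi}\xi_{pj}\xi_{pk}+\hat a_{pj}\xi_{pi}\xi_{pk}+\hat a_{pk}\xi_{pi}\xi_{pj}.$$

Row $p$ contributes $\hat a_{pi}\xi_{pj}+\hat a_{pj}\xi_{pi}$ to $L_{ij}$, and

$$(\hat a_{pi}\xi_{pj}+\hat a_{pj}\xi_{pi})(\hat a_{pi}\xi_{pk}+\hat a_{pk}\xi_{pi})=\hat a_{pi}\Pi_p+\hat a_{pj}\hat a_{pk}\xi_{pi}^2.$$

Third moments are additive over the independent rows. Hence

$$t_{ijk}=\sum_p\operatorname{Var}(\Pi_p)+r_{ijk},\qquad r_{ijk}=\sum_{\rm cyclic}\ \sum_p\hat a_{pj}\hat a_{pk}\operatorname{Cov}(\xi_{pi}^2,\xi_{pj}\xi_{pk}),$$

the outer sum being over the three cyclic shifts of $(i,j,k)$.

In particular, $t_{nnn}=12\sum_p\hat a_{pn}^2\operatorname{Var}(\xi_{pn}^2)\ge c\,\omega_n$ by (7). So (15) gives $|\kappa|^2\ge c/\omega_n\ge c\alpha/n^2$. This proves the lemma for $n$ below any fixed constant.

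Now fix $j,k>n/2$ and let $i\le n/2$ vary. Then $\omega_i\ge\omega_j,\omega_k$, and (7) gives

$$\sum_p\operatorname{Var}(\Pi_p)\ge c\sum_p\hat a_{pi}^2=c\,\omega_i.$$

Each of the three sums in $r_{ijk}$ has the form $\sum_p\hat a_{pl}\hat a_{pl'}\gamma_{pi}$. Here $l\in\{i,j,k\}$, the index $l'\in\{j,k\}$ does not depend on $i$, and $\gamma_{pi}$ is one of

$$\operatorname{Cov}(\xi_{pi}^2,\xi_{pj}\xi_{pk}),\qquad\operatorname{Cov}(\xi_{pi}\xi_{pk},\xi_{pj}^2),\qquad\operatorname{Cov}(\xi_{pi}\xi_{pj},\xi_{pk}^2).$$

As $i$ varies, the second argument is fixed, while the first runs through quadratic forms whose matrices are mutually orthogonal and of norm at most $1$. By (7), the covariance is a bounded bilinear form on $\mathcal H$. Bessel's inequality therefore gives $\sum_i\gamma_{pi}^2\le C$. By the Cauchy–Schwarz inequality,

$$\sum_{i\le n/2}\frac1{\omega_i^2}\Big(\sum_p\hat a_{pl}\hat a_{pl'}\gamma_{pi}\Big)^2\le\sum_p\frac{\hat a_{pl'}^2}{\omega_{l'}}\sum_{i\le n/2}\gamma_{pi}^2\le C.$$

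Thus $\sum_{i\le n/2}(r_{ijk}/\omega_i)^2\le C$. Once $n$ exceeds a constant, it follows that $\sum_{i\le n/2}(t_{ijk}/\omega_i)^2\ge cn$.

Different triples $i\le n/2<j\le k$ give different entries of $\kappa$. Summing (15) over them and using the monotonicity of the $\omega_j$, we arrive at

$$|\kappa|^2\ge cn\sum_{j,k>n/2}\frac1{\omega_j+\omega_k}\ge\frac c4\,n\alpha.\qquad\square$$

**Proposition 4.2** *Let $F=\ell+w+b$ with $b\in\mathcal H$, and put $\Psi=\Theta+|b|^2$, $d=d(F,\ell)$, $\chi=\chi(F,\ell)$. There is a constant $C_0$ such that if $d<1$, then*

$$\sqrt\Psi\le C(\eta+\eta^3),\qquad\text{where }\ \eta=\sqrt{d\chi}\,(1-d)^{-C_0}.$$

*Proof.* Let $T$ be a real polynomial on $\mathcal H$ of degree at most $3$ with $\|T(\ell)\|_2\le1$, and put $t=\|T(F)\|_2$. Suppose $t\ge1$. The set $\{|T|\le\sqrt t\}$ has probability at least $1-1/t$ under the law of $\ell$. By Lemma 2.2, it has probability at most $Ct^{-c}$ under the law of $F$. Thus $1-d\le Ct^{-c}$, and so in every case $t\le C(1-d)^{-C_0}$.

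Let $f,g$ be densities of $F,\ell$. Two applications of the Cauchy–Schwarz inequality and Lemma 2.1(a) give

$$|ET(F)-ET(\ell)|\le\Big(\int|f-g|\Big)^{1/2}\chi^{1/2}\Big(\int T^4(f+g)\Big)^{1/4}\le C\eta.\tag{16}$$

Let $\Sigma=E(\ell\otimes\ell)$ and let $\lambda$ be a symmetric tensor of order $k\le3$ with $|\lambda|=1$. We take for $T(x)$ the polynomials

$$\langle\lambda,x\rangle,\qquad\langle\lambda,x^{\otimes2}-\Sigma\rangle,\qquad\langle\lambda,x^{\otimes3}-3x\otimes\Sigma\rangle.$$

In each case $E(\nabla^jT)(\ell)=0$ for $0\le j<k$. Since $J^*$ is an isometry, $k$ applications of Lemma 2.1(c) yield $\|T(\ell)\|_2\le C$. Hence (16) applies.

The vector $\ell+w$ is centered and has covariance $\Sigma+\Gamma$. Because $\ell$ is odd and $w$ is even, its third moment tensor is $\kappa+E(w^{\otimes3})$. Taking the supremum over $\lambda$ in (16), we obtain

$$|b|\le C\eta,\qquad|\Gamma|\le|\Gamma+b\otimes b|\le C\eta,\qquad|\kappa+E(w^{\otimes3})|\le C\eta+3|b||\Gamma|+|b|^3.$$

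If $w'$ is an independent copy of $w$, then Lemma 2.1(a) gives

$$|E(w^{\otimes3})|^2=E\langle w,w'\rangle^3\le C\big(E\langle w,w'\rangle^2\big)^{3/2}=C|\Gamma|^3.$$

Consequently, $|b|+|\Gamma|+|\kappa|\le C(\eta+\eta^3)$. The assertion now follows from (8) and Lemma 4.1. □

## 5 The Law of the Error in Covariance Matrices

We return to a general $D$. If $A$ has rank $n$, let $v_1,\dots,v_n$ be orthonormal eigenvectors of $D^{-1}A^\top AD^{-1}$ for $\omega_1,\dots,\omega_n$. For a symmetric matrix $M$, put

$$\Psi_M=\Theta+\sum_{i,j=1}^n\frac{\big(v_i^\top D^{-1}(E(X^\top X)-M)D^{-1}v_j\big)^2}{2(\omega_i+\omega_j)}.$$

The main theorem reads as follows.

**Theorem 5.1** *Let $X=Z\circ S$ satisfy (1) and (2). There are $c,C>0$, depending only on $V$ and $K$, such that for all $m,n$, all $A\in\mathbf R^{m\times n}$ of rank $n$, and all symmetric $M$,*

$$c\min(1,\sqrt{\Psi_M})\le d(\Delta,\Delta_M)\le C\min(1,\sqrt{\Psi_M}),\tag{17}$$

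$$1-d(\Delta,\Delta_M)\le C\,\Psi_M^{-c}.\tag{18}$$

*If the rank of $A$ is less than $n$, then $d(\Delta,\Delta_M)=1$.*

*Proof.* If $Av=0$ with $v\ne0$, then $v^\top\Delta_Mv$ is constant, whereas $v^\top\Delta v=|Xv|^2/m$ has no atoms. This proves the last assertion.

Let $A$ have rank $n$. The distance is invariant under the bijection $H\mapsto D^{-1}HD^{-1}$. This bijection replaces $A,X,M$ by $AD^{-1},XD^{-1},D^{-1}MD^{-1}$, so we may assume that $D=I$.

The bijection $H\mapsto N(mH-M)$ takes $\Delta$ to $\ell+w+b$ and $\Delta_M$ to $\ell$, where $b=N(E(X^\top X)-M)$. Moreover, $\Theta+|b|^2=\Psi_M$. Proposition 3.2 thus gives the upper bound in (17).

If $d\ge1/2$, the lower bound is trivial. If $d\le1/2$, then $\eta\le C\sqrt{d\chi}\le C$, and Propositions 4.2 and 3.2 give

$$\Psi_M\le Cd\chi\le Cd\sqrt{\Psi_M}.$$

This is the lower bound in (17). For every $d<1$, Proposition 4.2 gives $\sqrt{\Psi_M}\le C(1-d)^{-3C_0}$, which is (18). □

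The choice $M=E(X^\top X)$ gives (4), and (17) shows that no other choice is better by more than a constant factor. For the linearization used in [10], the result takes a simpler form.

**Theorem 5.2** *Let $X=Z\circ S$ satisfy (1) and (2), let $A$ have rank $n$, and put $q=m\|DA^+\|_{\mathsf F}$. Then, with constants depending only on $V$ and $K$,*

$$c\min(1,q)\le d(\Delta,\Delta_0)\le C\min(1,q),\qquad1-d(\Delta,\Delta_0)\le Cq^{-c}.$$

*Proof.* We have $q^2=m^2\sum_i\omega_i^{-1}$, and we may again assume that $D=I$. For $H\in\mathcal H$,

$$|N(H)|^2=\int_0^\infty|e^{-t\Omega}He^{-t\Omega}|^2dt,$$

which is monotone in $H$ on the positive semidefinite matrices. Since $K^{-2}mI\le E(X^\top X)\le K^2mI$, it follows that

$$|N(E(X^\top X))|^2\asymp m^2|N(I)|^2=q^2/4.$$

From $n\le m$ we get $n\alpha\le q^2$ and $m^2\beta\le q^4$. Hence $cq^2\le\Psi_0\le C(q^2+q^4)$, and Theorem 5.1 applies. □

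Some smoothness of the noise is necessary. Let $m=n=2$, let the entries of $X$ be independent random signs, and let $A=sI$ with $s$ irrational. For $M=E(X^\top X)$, the off-diagonal entry of $m\Delta_M$ lies in $s\mathbf Z$, while that of $m\Delta$ lies outside $s\mathbf Z$ with probability $1/2$. The distance is therefore at least $1/2$, although $\Theta\to0$ as $s\to\infty$. We make no claim for densities with jumps, such as the uniform one, or for variance profiles that violate (2). For two Gaussian laws, two-sided bounds of a comparable form were obtained in [9].
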